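# A Lévy Law for the Iteration Count of a Three-Term Conjugate Gradient Projection Method on Resonant Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iteration count of the three-term projection method of Koorapetse and Kaelo is stable under small changes of the starting point. For every choice of its parameters it need not be, even in exact arithmetic. We consider symmetric linear systems with two eigenvalues, $m$ and $\Lambda-a$. Here $\Lambda$ runs through a geometric sequence determined by the algorithm, $m>a>\sigma$ are fixed, and $\sigma$ is the line search constant. For a random starting point with any fixed density and a fixed tolerance, the iteration count divided by $\log^2\Lambda$ converges in distribution, as $\Lambda\to\infty$, to $(m-a)/(4\pi aZ^2)$ with $Z$ standard normal. Two runs whose starting points have a fixed joint density, however close together they are, have asymptotically independent counts. The condition $m>a$ is sharp. The proof compares the method with Boole's transformation $t\mapsto t-1/t$.

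**Keywords:** monotone equations, projection method, iteration count, chaos, infinite ergodic theory.

**AMS Subject Classification:** 65H10; 65K05; 90C56; 37A40; 37N30.

## 1 Introduction

Hyperplane projection methods [14] use only values of $F$ to solve

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. They choose a direction $d_k$, find a trial point $z_k=x_k+\alpha_kd_k$ by backtracking, and set

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{1.2}$$

Many conjugate gradient directions have been proposed for this scheme. They are ranked largely by counting iterations on test problems, which presumes that the count is a stable quantity.

The three-term method TCGM of Koorapetse and Kaelo [10] gives a reason to doubt this. Their Problem 6 consists of $n/2$ copies of one planar system. In exact arithmetic its iteration count cannot decrease as $n$ grows (Proposition 1 below). Yet for one starting point, Table 6 of [10] reports

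$$185,\quad 97,\quad 189,\quad 124\qquad\text{for } n=300,\ 500,\ 1000,\ 2000.$$

This suggests that rounding errors can double the count. Can the method really be so sensitive, and if so, how is its iteration count distributed?

The usual convergence theory does not address this question. Global convergence of TCGM is proved in [10]. Recently, Yoon, Choudhury, Greenberg and Loizou [15] gave worst-case rates for (1.2) with $d_k=-F(x_k)$. Their bound for strongly monotone Lipschitz problems is linear in the condition number and in the number of digits required.

More is known about sensitivity in gradient methods. Akaike [4] showed that the normalized iterates of steepest descent on a quadratic approach a two-cycle. Pronzato, Wynn and Zhigljavsky [13] developed the study of normalized iterations as dynamical systems, a point of view that we adopt. They, and van den Doel and Ascher [6], observed chaos numerically in faster gradient methods. He, Gao, Jiang, Udell and Zhang [8] proved that the worst-case orbit of the Polyak step on a planar quadratic can be unstable. Chaos has also been proved for gradient descent on certain nonconvex objectives [9, 11].

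Another line of work studies iteration counts for large random matrices. There the count may concentrate [12], or have a limit law inherited from the random spectrum [5]. We know of no limit law for the iteration count of a projection method for (1.1), nor of one produced by chaos on a deterministic linear system.

In this paper we prove such a law for the unmodified TCGM, with arbitrary parameters. The matrix is symmetric with two eigenvalues, $m$ and $\Lambda-a$. The number $\Lambda$ is in resonance with the line search, in the sense of (2.4), and $m>a>\sigma$ are fixed. Let the starting point have any fixed density, and let $N$ be the number of iterations needed to reach a fixed tolerance. As $\Lambda\to\infty$,

$$\frac{N}{\log^2\Lambda}\ \Longrightarrow\ \frac{m-a}{4\pi a}\,\frac1{Z^2},\qquad Z\ \text{standard normal}.$$

The limit is a Lévy distribution. It has infinite mean, and it depends neither on the parameters of the method nor on the starting density. Thus the count is typically only of the order of the squared logarithm of the condition number, but it remains random however tightly the starting density is concentrated.

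The method and the test systems are described in Section 2. Section 3 proves the limit law, finds the rate at which perturbations are amplified, and shows that $m>a$ is necessary. It also shows that on a single such system with $\Lambda$ large, starting points in a prescribed open set realize a whole interval of convergence rates. Section 4 draws consequences for numerical comparisons, and Section 5 concludes.

## 2 Algorithm

Write $F_k=F(x_k)$. The direction of [10], whose parameter $\beta_k$ is adapted from Zheng and Zheng [16], is

$$d_k=\begin{cases}-F_k,&k=0,\\ -F_k+\beta_kd_{k-1}-\theta_kw_{k-1},&k\ge1,\end{cases} \tag{2.1}$$

with

$$\beta_k=\frac{\|F_k\|^2-\frac{\|F_k\|}{\|F_{k-1}\|}|F_k^TF_{k-1}|}{\mu\|F_k\|\|d_{k-1}\|-F_{k-1}^Td_{k-1}},\qquad \theta_k=\frac{F_k^Tw_{k-1}}{\mu\|w_{k-1}\|^2}, \tag{2.2}$$

where $w_{k-1}=F_k-F_{k-1}+rs_{k-1}+d_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$.

*Algorithm 1* (TCGM [10], with tolerance $\eta$).

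1. Choose $x_0$, $\mu>1$, $\rho\in(0,1)$ and $r,\sigma,\kappa,\eta>0$. Put $k=0$.
2. Stop if $\|F_k\|\le\eta$. Otherwise form $d_k$ from (2.1)–(2.2).
3. Let $\alpha_k$ be the largest of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ for which
$$-F(x_k+\alpha_kd_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2. \tag{2.3}$$
4. Put $z_k=x_k+\alpha_kd_k$. If $F(z_k)=0$, put $x_{k+1}=z_k$. Otherwise use (1.2).
5. Increase $k$ by one and return to Step 2.

We denote by $N$ the first $k$ with $\|F_k\|\le\eta$. Where convenient, we continue the iteration beyond $N$.

When successive residuals are nearly parallel, $\beta_k$ is of second order in the angle between them. If $w_{k-1}$ is nearly parallel to them too, then $d_k$ is close to $-cF_k$, where $c=1+1/\mu$. The trial step $\kappa\rho^j$ then nearly annihilates an eigencomponent whose eigenvalue is close to

$$\Lambda=\Lambda_j=\frac1{c\kappa\rho^j},\qquad j=0,1,2,\dots. \tag{2.4}$$

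This is the resonance that we study.

ASSUMPTION 1.

(i) $F(x)=A(x-x^*)$ with $A=(\Lambda-a)P+mP^\perp$, where $P$ and $P^\perp$ are complementary nonzero orthogonal projectors in $\mathbb R^n$ and $\Lambda$ is given by (2.4).

(ii) $a>\sigma$ and $m>0$.

(iii) The number $D=\log(\Lambda/\eta)$ satisfies $D\to\infty$ and $D=\Lambda^{o(1)}$ as $j\to\infty$.

Only $\Lambda$ and $\eta$ may depend on $j$, and limits are taken as $j\to\infty$ unless stated otherwise. A fixed tolerance satisfies (iii), with $D\sim\log\Lambda$. For large $j$, $A$ is positive definite, so $F$ is strongly monotone and Lipschitz continuous.

We use the notation

$$\varepsilon=\frac a\Lambda,\qquad b=\frac ma,\qquad \nu=b-1,\qquad B(t)=t-\frac\nu t,\qquad \phi(t)=\log\Big(1+\frac1{t^2}\Big),$$

and we measure the direction of the error by

$$\chi_k=\frac{\|P^\perp(x_k-x^*)\|}{\|P(x_k-x^*)\|}.$$

## 3 Convergence analysis

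Assumption 1 is in force throughout this section, and $0<\chi_0<\infty$. All the vectors $x_k-x^*$, $F_k$, $d_k$ lie in the plane spanned by $P(x_0-x^*)$ and $P^\perp(x_0-x^*)$. We normalize these two vectors and use them as a basis. Then

$$A=\Lambda\,\mathrm{diag}(1-\varepsilon,\ b\varepsilon).$$

Multiplying $x_0-x^*$ by a positive number multiplies all these vectors by that number and leaves each $\alpha_k$ unchanged. Hence $\chi_k$ and $\|F_k\|/\|F_0\|$ depend on $x_0$ only through $\chi_0$.

We will show that, for $k\ge1$, the method preserves the form

$$F_k=f_k\,(1,\ \varepsilon t_k),\qquad d_k=-cf_k\,(1+\varepsilon^2u_k,\ \varepsilon p_k),\qquad f_k>0. \tag{3.1}$$

The first equation also defines $f_0$ and $t_0$. Note that $|t_k|=b\chi_k/(1-\varepsilon)$. Put $\ell_k=\log(f_k/f_{k+1})$.

For $M\ge2$ let

$$\Omega_M=\{(t,p,u):\ M^{-1}\le|t|\le M^2,\ |p|\le M^3,\ |u|\le M^7\}.$$

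The symbol $\mathcal O(\varepsilon^i)$ denotes a function of $(t,p,u)$ which, together with its first partial derivatives, is bounded by $M^{K_0}\varepsilon^i$ on $\Omega_M$ whenever $M^{K_0}\varepsilon\le1$. The exponent $K_0$ depends only on the fixed constants and may be increased finitely many times. Such estimates are preserved under sums and products. They are also preserved under reciprocals, square roots and logarithms of quantities bounded below by a fixed power of $1/M$.

**Lemma 1.** *Let (3.1) hold with $(t_k,p_k,u_k)=(t,p,u)\in\Omega_M$, and let $M^{K_0}\varepsilon\le1$. Then $\alpha_k=\kappa\rho^j$, and (3.1) holds at $k+1$ with*

$$\begin{aligned}t_{k+1}&=B(t)+\mathcal O(\varepsilon),&\ell_k&=\phi(t)+\mathcal O(\varepsilon),\\ p_{k+1}&=\Phi(t,p)+\mathcal O(\varepsilon),\qquad&u_{k+1}&=\Psi(t,p)+\mathcal O(\varepsilon),\end{aligned}$$

*where $\Phi,\Psi=\mathcal O(1)$ and $|\partial\Phi/\partial p|\le1/2$. If $M$ is large enough, then $|p_{k+1}|\le M^3$ and $|u_{k+1}|\le M^7$.*

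*Proof.* Write $f=f_k$ and $\alpha=\kappa\rho^j=1/(c\Lambda)$. Then

$$v:=F(x_k+\alpha d_k)=F_k+\alpha Ad_k=\varepsilon f\,\big(1-\varepsilon(1-\varepsilon)u,\ t-\varepsilon bp\big).$$

Therefore

$$-v^Td_k=c\varepsilon f^2(1+\mathcal O(\varepsilon)),\qquad \sigma\alpha\|d_k\|^2=\frac\sigma a\,c\varepsilon f^2(1+\mathcal O(\varepsilon)).$$

Since $a>\sigma$, the step $\alpha$ satisfies (2.3). For a step of length at least $\alpha/\rho$, the left side of (2.3) is at most $cf^2(1-1/\rho+\mathcal O(\varepsilon))<0$. Thus $\alpha_k=\alpha$.

Now (1.2) gives

$$s_k=-\frac{\varepsilon f}a\Big(\frac{(1,t)}{1+t^2}+\mathcal O(\varepsilon)\Big), \tag{3.2}$$

and so

$$F_{k+1}=F_k+As_k=f\Big(\frac{t^2}{1+t^2}+\mathcal O(\varepsilon),\ \varepsilon\Big[t-\frac{bt}{1+t^2}+\mathcal O(\varepsilon)\Big]\Big). \tag{3.3}$$

Hence $g:=f_{k+1}/f=t^2/(1+t^2)+\mathcal O(\varepsilon)$ is positive, and the formulas for $\ell_k$ and $t^+:=t_{k+1}$ follow.

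By (3.2), the vector $w_k=As_k+rs_k+d_k$ is a nonzero multiple of $(1,\varepsilon\omega)$, where

$$\omega=\omega_0+\mathcal O(\varepsilon),\qquad \omega_0=\frac{c(1+t^2)p+(b+r/a)t}{c(1+t^2)+1}.$$

The vector $\mu\theta_{k+1}w_k$ is the orthogonal projection of $F_{k+1}$ onto this line, so

$$\theta_{k+1}w_k=\frac{f_{k+1}}\mu\Big[\big(1+\varepsilon^2\omega(t^+-\omega),\ \varepsilon\omega\big)+\mathcal O(\varepsilon^3)\Big].$$

The cosine of the angle between $F_k$ and $F_{k+1}$ is $1-\frac12\varepsilon^2(t^+-t)^2+\mathcal O(\varepsilon^4)$. The denominator of $\beta_{k+1}$ is $cf^2(1+\mu g+\mathcal O(\varepsilon^2))$. Therefore

$$\beta_{k+1}d_k=-f_{k+1}\Big[\Big(\frac{\varepsilon^2g(t^+-t)^2}{2(1+\mu g)},\ 0\Big)+\mathcal O(\varepsilon^3)\Big].$$

Substitution in (2.1) gives (3.1) at $k+1$, with

$$p_{k+1}=\frac{\mu t^++\omega}{\mu+1}+\mathcal O(\varepsilon),\qquad u_{k+1}=\frac{\omega(t^+-\omega)}{\mu+1}+\frac{g(t^+-t)^2}{2c(1+\mu g)}+\mathcal O(\varepsilon). \tag{3.4}$$

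Define $\Phi$ and $\Psi$ by replacing $t^+,\omega,g$ in (3.4) by their leading terms. We have $|\partial\omega_0/\partial p|\le1$, and $|\omega_0|\le|p|+C$ for a constant $C$. For large $M$ we also have $|B(t)|\le2M^2$. Since $\mu>1$, it follows that $|\partial\Phi/\partial p|\le1/2$, $|\Phi|\le2M^2+(M^3+C)/2$ and $|\Psi|=O(M^6)$. This proves the remaining claims. $\square$

The first iteration is different, because $d_0=-F_0$. Let $h$ be the largest number of the form $\rho^i/c$, $i\in\mathbb Z$, that does not exceed $1$. Define

$$\xi=\begin{cases}b\chi_0/(1-h),&h<1,\\ B(b\chi_0),&h=1.\end{cases} \tag{3.5}$$

In Lemmas 2, 3 and 5, $\chi_0$ ranges over a fixed compact subinterval of $(0,\infty)$ on which $\xi\ne0$, and $I$ is the corresponding range of $\xi$. We call such an $I$ *admissible*. If $\nu>0$, then $d\xi/d\chi_0>0$. In that case we use $\xi$ as the independent variable, and primes on $t_k,p_k,u_k,\ell_k$ denote $d/d\xi$.

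**Lemma 2.** *For large $j$, (3.1) holds at $k=1$, with $t_1=\xi+O(\varepsilon)$ and $p_1,u_1,\ell_0=O(1)$. These estimates are uniform on $I$, and they hold for the first derivatives if $\nu>0$.*

*Proof.* For $k=0$, condition (2.3) reads $\alpha_0(R+\sigma)\le1$, where $R=F_0^TAF_0/\|F_0\|^2$. We have $R+\sigma\le\Lambda-a+\sigma<\Lambda$ and $R/\Lambda\to1$. Hence $\alpha_0=h/\Lambda$ for large $j$.

If $h=1$, then $z_0$ is the trial point of Lemma 1 for $(t,p,u)=(t_0,t_0,0)$, so (3.2) and (3.3) apply. If $h<1$, then $F(z_0)=f_0\big(1-h+O(\varepsilon),\ \varepsilon t_0+O(\varepsilon^2)\big)$, and (1.2) gives

$$s_0=-\frac{\varepsilon f_0}a\big((h,0)+O(\varepsilon)\big),\qquad F_1=f_0\big(1-h+O(\varepsilon),\ \varepsilon t_0+O(\varepsilon^2)\big).$$

In both cases $t_1=\xi+O(\varepsilon)$, and $g=f_1/f_0$ stays in a compact subset of $(0,1)$.

The vector $w_0=F_1-2F_0+rs_0$ is therefore a nonzero multiple of $(1,\varepsilon\omega)$ with $\omega=O(1)$. The product $\beta_1d_0$ does not change when $d_0$ is multiplied by $c$, so the derivation of (3.4) applies and gives $p_1,u_1=O(1)$. The same computations bound the first derivatives. $\square$

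The next lemma shows that the memory of the method, which is carried by $p_k$ and $u_k$, has almost no influence on $t_k$ or on its derivative.

**Lemma 3.** *There is a constant $K$, independent of $I$, with the following property. Let $M$ be large enough, depending on $I$, and let $\delta:=\varepsilon M^K\le1/10$. If*

$$M^{-1}\le|t_i|\le M^2\qquad\text{for }1\le i\le k, \tag{3.6}$$

*then (3.1) holds at $k+1$, and*

$$|t_{k+1}-B(t_k)|\le\delta,\qquad|\ell_k-\phi(t_k)|\le\delta. \tag{3.7}$$

*If also $\nu>0$, then $t_{k+1}$ is continuously differentiable on every interval on which (3.6) holds, and*

$$t_k'>0,\qquad\Big|\frac{t_{k+1}'}{B'(t_k)\,t_k'}-1\Big|\le\delta,\qquad|\ell_k'|\le M^Kt_k'. \tag{3.8}$$

*Proof.* Take $K=3K_0+3$. By Lemmas 1 and 2 and induction, $(t_i,p_i,u_i)\in\Omega_M$ for $1\le i\le k$. This gives (3.7).

Let $\nu>0$. We prove by induction that

$$t_i'>0,\qquad|p_i'|\le M^{K_0+1}t_i',\qquad|u_i'|\le M^{2K_0+2}t_i'. \tag{3.9}$$

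The case $i=1$ follows from Lemma 2. If (3.9) holds at $i$, then the $\xi$-derivative of each $\mathcal O(\varepsilon)$ term in Lemma 1 is at most $\delta t_i'$ in absolute value. Likewise $|\ell_i'|\le M^Kt_i'$. Since $B'\ge1$, we obtain (3.8) at $i$, and in particular $t_{i+1}'\ge0.9\,t_i'$. For large $M$,

$$\begin{aligned}|p_{i+1}'|&\le\big(M^{K_0}+\tfrac12M^{K_0+1}+1\big)t_i'\le0.9\,M^{K_0+1}t_i',\\ |u_{i+1}'|&\le\big(M^{K_0}+M^{2K_0+1}+1\big)t_i'\le0.9\,M^{2K_0+2}t_i'.\end{aligned}$$

So (3.9) holds at $i+1$. $\square$

For $\nu>0$, the substitution $t\mapsto\sqrt\nu\,t$ turns $B$ into Boole's transformation $t\mapsto t-1/t$. We quote the following known facts. Part (i) is due to Boole and to Adler and Weiss [3]. Part (ii) is Hopf's ratio ergodic theorem [2, Chapter 2]. Part (iii) is Aaronson's Darling–Kac theorem [1], [2, Chapters 3 and 6], applied to Boole's transformation, whose return sequence is $\sqrt{2k}/\pi$.

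**Lemma 4.** *Let $\nu>0$, and let $\varphi_1,\varphi_2$ be positive integrable functions on $\mathbb R$.*

*(i) $B$ preserves Lebesgue measure, and it is conservative and ergodic.*

*(ii) For almost every $t$, as $k\to\infty$,*
$$\frac{\sum_{i<k}\varphi_1(B^it)}{\sum_{i<k}\varphi_2(B^it)}\to\frac{\int\varphi_1}{\int\varphi_2}.$$

*(iii) If $t$ is random with any density and $Z$ is standard normal, then, as $k\to\infty$,*
$$\frac1{\sqrt k}\sum_{i<k}\varphi_1(B^it)\ \Longrightarrow\ \frac{|Z|}{\sqrt{\pi\nu}}\int\varphi_1 .$$

We will apply this lemma to $\phi$ and to $\log B'(t)=\log(1+\nu/t^2)$, for which

$$\int_{\mathbb R}\phi=2\pi,\qquad\int_{\mathbb R}\log B'=2\pi\sqrt\nu. \tag{3.10}$$

Since $B$ is expanding, we cannot expect $t_k$ to stay close to $B^{k-1}(\xi)$ throughout a run. We use instead the standard device of shadowing by inverse branches, and we show that it changes the law of the initial point very little. Lebesgue measure is denoted by $|\cdot|$.

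**Lemma 5.** *Let $\nu>0$, and let $T$ be integers with $T\to\infty$ and $T=\Lambda^{o(1)}$. There are sets $G\subset I$ with $|I\setminus G|\to0$ and maps $H:G\to\mathbb R$ with the following properties.*

*(i) $|H^{-1}(E)|-|E\cap I|\to0$, uniformly over Borel sets $E$.*

*(ii) Put $\hat t_i=B^{i-1}(H(\xi))$. Uniformly for $\xi\in G$ and $1\le k\le T$,*

$$\log\frac{\|F_0\|}{\|F_k\|}=\sum_{i=1}^{k-1}\phi(\hat t_i)+O(1),\qquad\log t_k'=\sum_{i=1}^{k-1}\log B'(\hat t_i)+o(1).$$

*Moreover, $\phi(\hat t_i)=O(\log T)$ for $i<T$.*

*Proof.* Take $M=T^2$ in Lemma 3, so that $T^2\delta\to0$. For $1\le k\le T$, let $G_k$ be the set of $\xi\in I$ with $|t_i|\ge1/M$ for $1\le i<k$. Since $|B(t)|\le\max\{|t|,\nu/|t|\}$, induction with (3.7) shows that on $G_k$

$$|t_i|\le\max\{|t_1|,\nu M\}+i\delta\le M^2\qquad(i\le k).$$

Thus Lemma 3 applies on $G_k$ to all steps $i<k$.

The inverse branches of $B$ are

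$$\psi_\pm(t)=\tfrac12\big(t\pm\sqrt{t^2+4\nu}\big),\qquad0<\psi_\pm'<1.$$

The derivative of $\log|\psi_\pm|$ is $\pm(t^2+4\nu)^{-1/2}$, and both $\phi$ and $\log B'$ are Lipschitz functions of $\log|t|$. Hence $\phi\circ\psi_\pm$ and $(\log B')\circ\psi_\pm$ are Lipschitz on $\mathbb R$.

For $\xi\in G_k$, let $e_i$ be the sign of $t_i$, and define

$$\hat t_k=t_k,\qquad\hat t_i=\psi_{e_i}(\hat t_{i+1})\quad(i<k),\qquad H_k(\xi)=\hat t_1.$$

Then $\hat t_i=B^{i-1}(H_k(\xi))$. Since $t_i=\psi_{e_i}(B(t_i))$, backward induction with (3.7) gives

$$|\hat t_i-t_i|\le|\hat t_{i+1}-B(t_i)|\le(k-i)\delta\qquad(i<k).$$

Consequently

$$\phi(\hat t_i)=\phi(t_i)+O(T\delta),\qquad\log B'(\hat t_i)=\log B'(t_i)+O(T\delta)\qquad(i<k). \tag{3.11}$$

The subset of $G_k$ with prescribed signs $e_1,\dots,e_{k-1}$ is an interval, possibly empty, on which $t_k$ is increasing. This follows by induction from (3.8), because the condition $e_kt_k\ge1/M$ cuts an interval out of an interval. On each such interval, (3.8), (3.11) and Lemma 2 give

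$$H_k'=\frac{t_k'}{\prod_{i<k}B'(\hat t_i)}=1+O(T^2\delta),\qquad H_k(\xi)=\xi+O(T\delta).$$

Different intervals have disjoint images, since $B^{i-1}(H_k(\xi))$ has sign $e_i$. So $H_k$ is injective, and

$$|H_k^{-1}(E)|\le(1+o(1))\,|E| \tag{3.12}$$

uniformly in $E$ and in $k\le T$.

If $\xi\in G_k\setminus G_{k+1}$, then $|B^{k-1}(H_k(\xi))|<1/M$. By (3.12) and Lemma 4(i), $|G_k\setminus G_{k+1}|\le4/M$ for large $j$. Put $G=G_T$ and $H=H_T$. Then $|I\setminus G|\le4/T$.

The image of $H$ lies within distance $o(1)$ of $I$. Hence (3.12) gives $|H^{-1}(E)|\le|E\cap I|+o(1)$. Applying this also to the complement of $E$ proves (i).

Finally, $\|F_k\|/f_k\to1$ uniformly, and $\ell_0=O(1)$. Summing (3.7), (3.11) and the logarithmic form of (3.8) proves the two formulas in (ii). The last claim follows from (3.11) and $|t_i|\ge T^{-2}$. $\square$

**Theorem 1.** *Suppose that Assumption 1 holds and that $m>a$. Let $x_0$ be random, with a density on $\mathbb R^n$ that does not depend on $j$. Let $Z$ and $\tilde Z$ be independent standard normal variables.*

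*(i) The iteration count satisfies*
$$\frac N{D^2}\ \Longrightarrow\ \frac{m-a}{4\pi a}\,\frac1{Z^2}.$$

*(ii) Let $\tilde N$ be the count from a second starting point $\tilde x_0$. If $(x_0,\tilde x_0)$ has a joint density that does not depend on $j$, then*
$$\frac{(N,\tilde N)}{D^2}\ \Longrightarrow\ \frac{m-a}{4\pi a}\Big(\frac1{Z^2},\frac1{\tilde Z^2}\Big).$$

*(iii) The amplification of perturbations during the run satisfies*
$$\frac1D\log\Big|\frac{d\chi_k}{d\chi_0}\Big|_{k=N}\ \longrightarrow\ \sqrt{\frac ma-1}\qquad\text{in probability}.$$

*Proof.* We may assume that a second starting point is present, taking an independent copy if necessary. The pair $(\xi,\tilde\xi)$ given by (3.5) has a density, which does not depend on $j$. We can change the law of $(x_0,\tilde x_0)$ by an arbitrarily small amount in total variation so that this density becomes a step function on finitely many products of admissible intervals. After conditioning on one product, we may assume that $\xi$ and $\tilde\xi$ are independent and uniform on admissible intervals.

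Fix $y>0$, let $T=\lfloor yD^2\rfloor$, and put

$$R_T=\max_{k\le T}\log\frac{\|F_0\|}{\|F_k\|}.$$

This is a function of $\xi$ alone. Since $\phi>0$, Lemma 5(ii) gives $R_T=\sum_{i<T}\phi(\hat t_i)+O(1)$ on $G$. By Lemma 5(i), Lemma 4(iii) and (3.10),

$$R_T/D\ \Longrightarrow\ 2\sqrt{\pi y/\nu}\ |Z|.$$

Now $N\le T$ holds exactly when $R_T\ge\log(\|F_0\|/\eta)$. Since $\|F_0\|/\Lambda\to\|P(x_0-x^*)\|>0$, we have

$$\log(\|F_0\|/\eta)=D+O(1)\qquad\text{almost surely}. \tag{3.13}$$

Therefore

$$\Pr(N\le yD^2)\to\Pr\big(2\sqrt{\pi y/\nu}\,|Z|\ge1\big)=\Pr\Big(\frac\nu{4\pi Z^2}\le y\Big),$$

which is (i). The corresponding maximum for the second run, up to any time $\lfloor\tilde yD^2\rfloor$, is a function of $\tilde\xi$ alone. It is thus independent of $R_T$, and (ii) follows in the same way.

For (iii), take $y$ so large that the event $\{\xi\in G,\ N\le T\}$ has probability as close to $1$ as we wish for large $j$. On this event, Lemma 5(ii), (3.13) and the definition of $N$ give

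$$\sum_{i<N}\phi(\hat t_i)=D+O(\log D).$$

By (i), $N\to\infty$ in probability. So Lemma 4(ii), Lemma 5(i) and (3.10) show that, on this event,

$$\sum_{i<N}\log B'(\hat t_i)\Big/\sum_{i<N}\phi(\hat t_i)\to\sqrt\nu$$

in probability. By Lemma 5(ii), $D^{-1}\log t_N'\to\sqrt\nu$ there. Finally, $|d\chi_k/d\chi_0|$ differs from $t_k'$ by a factor that is bounded above and below on $I$. $\square$

Part (iii) says that each digit gained in the residual uses up about $\sqrt{m/a-1}$ digits of the initial data. The sensitivity is not caused by jumps in the backtracking. By Lemma 1, with probability tending to one the same step $\kappa\rho^j$ is accepted in every iteration after the first.

The next theorem shows that the threshold $m=a$ is sharp.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $x_0$ with $0<\chi_0<\infty$.*

*(i) If $m=a$, then $N=D/\phi(\xi)+O(1)$, where $\xi$ is given by (3.5).*

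*(ii) If $m<a$, there is $\gamma>0$, independent of $x_0$, such that $N>\min\{\Lambda,\Lambda/\eta\}^\gamma$ for large $j$.*

*Proof.* In both cases $\xi>0$, and we take $I=\{\xi\}$.

(i) Here $B(t)=t$. Fix a large $M$, and let $T=\lceil2D/\phi(\xi)\rceil$, so that $T^2\delta\to0$. By (3.7), $t_k=\xi+O(T\delta)$ for $1\le k\le T$. Hence $\log(\|F_0\|/\|F_k\|)=k\phi(\xi)+O(1)$ for these $k$, and the claim follows from (3.13).

(ii) Choose $0<\gamma<\min\{|\nu|,1/(K+2)\}$, and let $M=T=\lfloor\min\{\Lambda,e^D\}^\gamma\rfloor$. Again $T^2\delta\to0$. By induction with (3.7), for $1\le k\le T$,

$$t_{k+1}=t_k+\frac{|\nu|}{t_k}+O(\delta),\qquad\frac\xi2\le t_k=O(T).$$

Thus $t_{k+1}^2\ge t_k^2+|\nu|$ for large $j$. Since $\phi(t)\le t^{-2}$, we obtain for $k\le T$

$$\log\frac{\|F_0\|}{\|F_k\|}\le\frac{\log T}{|\nu|}+O(1)\le\frac\gamma{|\nu|}D+O(1).$$

By (3.13), $N>T$ for large $j$. $\square$

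Theorem 1 is a limit theorem for a sequence of systems. Our last result concerns a single system, with the iteration continued forever.

**Theorem 3.** *Suppose that Assumption 1(i)–(ii) holds and that $m>a$. Let $U\subset\mathbb R^n$ be open and nonempty, and let $Q$ be a compact subinterval of $\big(\frac{m-a}{m+a},1\big)$. For every sufficiently large $j$ and every $q\in Q$, there is $x_0\in U$ for which $\|F_k\|/q^k$ is bounded above and below by positive constants. In particular, $\|F_k\|^{1/k}\to q$ as $k\to\infty$.*

*Proof.* Choose a nondegenerate admissible interval $I$ all of whose values are attained on $U$.

The inverse branches of $|B|$ on $(0,\infty)$ are $\psi_+$ and $\psi_0(t)=\psi_+(-t)$. On $[0,\infty)$, the map $\psi_0$ takes values in $(0,\sqrt\nu]$ and satisfies $|\psi_0'|\le1/2$. Its fixed point is $t_*=\sqrt{\nu/2}$, and

$$e^{-\phi(t_*)}=\frac\nu{\nu+2}=\frac{m-a}{m+a}.$$

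Let $J^+\subset(0,\sqrt\nu)$ be a closed interval centered at $t_*$ on which $\phi>-\log\min Q$. Let $J$ be the concentric interval of half the length.

A *word* $W$ of length $l$ is a composition of $l$ maps, each equal to $\psi_0$ or $\psi_+$. Its *mean* at $t\in J^+$ is the average of $\phi$ over the points $B^i(W(t))$, $0\le i<l$. We need three words.

- The *fast word* is $\psi_0$. It maps $J^+$ into $J$, and its mean exceeds $-\log\min Q$.

- The *slow word* is $\psi_0^{l_0}\circ\psi_+^{l_1}$, where $l_0$ is fixed so that $\psi_0^{l_0}([0,\infty))\subset J$. For $t\ge0$ we have $t^2+\nu\le\psi_+(t)^2\le t^2+2\nu$ and $\psi_0(t)=\nu/\psi_+(t)$. So the sum of $\phi$ along this word is $O(\log l_1)$. We fix $l_1$ so large that the mean is less than $-\log\max Q$ on $J^+$.

- The *initial word* maps $J^+$ into the interior of $\{|\xi|:\xi\in I\}$. To find it, choose a point of this interior whose orbit under $|B|$ visits $J$ infinitely often, using Lemma 4(i). At each visit, the word that retraces the orbit maps $J^+$ to an interval containing the chosen point. The lengths of these intervals tend to zero, because each visit contributes a factor $\psi_0$.

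Fix $M$ so large that Lemma 3 applies, and that $J^+$ and the finite orbits along these three words lie in $M^{-1}<|t|<M^2$. Then $\delta\to0$ as $j\to\infty$.

Call a compact interval $I_k\subset I$ *full at time $k$* if (3.6) holds on it and $|t_k|$ maps it onto $J$. Let $W$ be the fast or the slow word, of length $l$. On the subinterval of $I_k$ where $|t_k|\in W(J^+)$, (3.7) gives $t_{k+i}=B^i(t_k)+O(\delta)$ for $i\le l$, with a constant independent of $k$. For large $j$, the intermediate value theorem then yields a subinterval that is full at time $k+l$. On it, the average of $\ell_k,\dots,\ell_{k+l-1}$ is within $O(\delta)$ of the mean of $W$. The same argument with the initial word and Lemma 2 gives a first full interval.

Fix such a large $j$ and $q\in Q$, and put

$$\Sigma_k=\sum_{i=1}^{k-1}(\ell_i+\log q).$$

The fast word increases $\Sigma_k$ at every point and the slow word decreases it, both by bounded amounts. By (3.8), on a full interval we have

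$$t_{i+1}'\ge(1-\delta)(1+\nu M^{-4})\,t_i',$$

and the factor exceeds $1$ for large $j$. Hence $|\Sigma_k'|\le M^K\sum_{i<k}t_i'\le Ct_k'$, with $C$ independent of $k$. So the oscillation of $\Sigma_k$ on an interval that is full at time $k$ is at most $C|J|$.

Now construct nested full intervals. Use the slow word if $\max_{I_k}\Sigma_k\ge0$, and the fast word otherwise. Let $\xi$ be a common point of these intervals. At each stage, the slow word is used if $\Sigma_k(\xi)\ge0$, and the fast word is used if $\Sigma_k(\xi)<-C|J|$. Thus $\Sigma_k(\xi)$ is bounded. Since $f_k=f_1q^{k-1}e^{-\Sigma_k}$ and $t_k$ is bounded, the theorem follows. $\square$

## 4 Consequences for numerical results

We report no new experiments. We first justify the observation in the introduction.

**Proposition 1.** *Let $n$ be even, let $F$ act by the same planar map on each of $n/2$ pairs of coordinates, and let $x_0$ consist of $n/2$ copies of one planar point. In exact arithmetic, with fixed parameters and a fixed absolute or relative tolerance on the residual norm, the iteration count of TCGM is a nondecreasing function of $n$.*

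*Proof.* Replicating planar vectors multiplies every inner product by $n/2$. This changes neither the coefficients in (1.2) and (2.2) nor the test (2.3). By induction, the iterates are copies of the planar iterates, and every residual norm is $\sqrt{n/2}$ times the planar one. $\square$

Problem 6 of [10] and its starting points have this form. The counts quoted in the introduction therefore cannot be those of the exact iteration. That problem is nonlinear and is not covered by Assumption 1. What Theorem 1 shows is that instability of this kind already occurs on strongly monotone linear systems.

Methods are commonly compared by the performance profiles of Dolan and Moré [7]. The value of a profile at $\tau\ge1$ is the proportion of tests in which a method is within a factor $\tau$ of the best. We can compute the limiting profile of TCGM against itself.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\tilde x_0=x_0+\Delta$, where $\Delta$ is independent of $x_0$ and uniform on a ball of any fixed positive radius. Then, for $\tau\ge1$,*

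$$\Pr\big(N\le\tau\min\{N,\tilde N\}\big)\to\frac2\pi\arctan\sqrt\tau .$$

*In particular, the probability that the two counts differ by a factor greater than $3$ tends to $2/3$.*

*Proof.* The pair $(x_0,\tilde x_0)$ has a density. By Theorem 1(ii), $N/\tilde N\Rightarrow(\tilde Z/Z)^2$, and $\tilde Z/Z$ has the standard Cauchy distribution. The last claim follows by symmetry, since $\arctan\sqrt3=\pi/3$. $\square$

For example, if $\sigma<1$, the corollary applies to the diagonal systems

$$F(x)=\big((\Lambda_j-1)x^{(1)},\ 2x^{(2)}\big),\qquad x\in\mathbb R^2.$$

On these systems, at a fixed tolerance, $N$ is asymptotically distributed as $\log^2\Lambda_j/(4\pi Z^2)$.

## 5 Conclusions

We have determined the limit law of the iteration count of TCGM, for all parameter values, on symmetric systems with two eigenvalues in resonance with the line search. When $m>a>\sigma$, the count is of order $\log^2(\Lambda/\eta)$ and follows a Lévy law. Perturbations of the starting point of any fixed size then produce asymptotically independent counts. At $m=a$ the count is, to leading order, an explicit continuous function of the starting point. For $m<a$ and a fixed tolerance it is at least a power of $\Lambda$.

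These systems form a thin family, since the largest eigenvalue must lie within a bounded distance of some $\Lambda_j$, and our analysis is in exact arithmetic. It remains open whether similar laws hold away from resonance, for three or more eigenvalues, or for Problem 6 of [10] itself.

## References

[1] J. Aaronson. The asymptotic distributional behaviour of transformations preserving infinite measures. *J. Analyse Math.*, **39**:203–234, 1981.

[2] J. Aaronson. *An Introduction to Infinite Ergodic Theory*, volume 50 of *Mathematical Surveys and Monographs*. American Mathematical Society, 1997.

[3] R.L. Adler and B. Weiss. The ergodic infinite measure preserving transformation of Boole. *Israel J. Math.*, **16**(3):263–278, 1973.

[4] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, **11**:1–16, 1959.

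[5] P. Deift and T. Trogdon. Universality for the Toda algorithm to compute the largest eigenvalue of a random matrix. *Comm. Pure Appl. Math.*, **71**(3):505–536, 2018.

[6] K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, **51**:560–581, 2012.

[7] E.D. Dolan and J.J. Moré. Benchmarking optimization software with performance profiles. *Math. Program.*, **91**(2):201–213, 2002.

[8] C. He, W. Gao, B. Jiang, M. Udell and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231, 2025.

[9] L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

[10] M. Koorapetse and P. Kaelo. A new three-term conjugate gradient-based projection method for solving large-scale nonlinear monotone equations. *Math. Model. Anal.*, **24**(4):550–563, 2019.

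[11] S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.

[12] C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. arXiv:2006.04299, 2020.

[13] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky. *Dynamical Search: Applications of Dynamical Systems in Search and Optimization*. Chapman & Hall/CRC, 2000.

[14] M.V. Solodov and B.F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In M. Fukushima and L. Qi (Eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369. Springer, 1998.

[15] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.

[16] Y. Zheng and B. Zheng. Two new Dai-Liao-type conjugate gradient methods for unconstrained optimization problems. *J. Optim. Theory Appl.*, **175**(2):502–509, 2017.
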